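\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Tsuf}{T_{\mathrm{sufficient}}}

\title{A Short Sample Complexity Proof for\\ Multi-armed Bandits with Graph Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph of similarities between the arms of a bandit can allow one to find the best arm without trying them all. Thaker, Malu, Rao and Dasarathy proposed the algorithm GRUB for this task. Their main theorem is a sample complexity bound that pays for each competitive arm, pays once per cluster for the other arms, and is minimized over all subgraphs. We give a short, self-contained proof of this bound from two elementary lemmas. The statement must first be repaired, because it is false as printed: on a connected graph with $n$ arms, the bound can be $O(\log n)$ while GRUB with cyclic sampling takes at least $n$ rounds. We prove it, with corrected constants, for GRUB run in restarted phases with maximum-variance sampling. The confidence widths, the elimination rule, the threshold defining the competitive arms and the minimum over subgraphs are all retained.
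\end{abstract}

\section{Introduction}

Best arm identification asks a learner to find, from noisy samples, the option with the largest mean reward. If the options are unrelated, an arm whose mean is $\Delta_i$ below the best costs about $\Delta_i^{-2}$ samples, and these costs add up over all arms. For a large catalogue of options the total is prohibitive.

Thaker, Malu, Rao and Dasarathy~\cite{grub} study the case in which the means vary smoothly over a known graph. Their main result, \cite[Theorem~4.4]{grub}, says that the algorithm GRUB pays the full price only for certain \emph{competitive} arms, and disposes of the remaining arms of a cluster for the price of one. Their argument bounds the effective number of plays of each arm from below. It uses four descriptions of an influence factor, convexity of matrix inversion, an explicit inverse and rank-one updates. It then follows the order of eliminations on a connected graph, and passes to disconnected graphs and to subgraphs. We instead bound from above how often a cluster is played, which treats all graphs and subgraphs at once.

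\paragraph{Our Contributions:}\mbox{}

{\bf (a)} We prove the bound, with its minimum over subgraphs, for all weighted graphs and sub-Gaussian rewards (Theorem~\ref{thm:main}). The tools are the sub-Gaussian tail bound, Cauchy--Schwarz and the update formula for a sample variance. No result of~\cite{grub} is used.

{\bf (b)} We show that the printed theorem is false (Section~\ref{sec:lower}), so what we prove is a corrected version. There are three changes.
\begin{itemize}
\item Cyclic sampling is replaced by the maximum-variance policy MVM, which is proposed without analysis in \cite[Section~4.3]{grub}. We run it in phases on fresh samples and eliminate at the end of each phase.
\item The cost of an arm has the dependence on $\sigma$, $n$ and $\rho\epsilon$ that is derived in \cite[Appendix~D]{grub} but lost in the statement. It also stops decreasing to zero for very large gaps.
\item The bias allowance $\rho\epsilon$ is kept for $\rho\ge1$, and is raised to $\sqrt\rho\,\epsilon$ for $\rho<1$.
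\end{itemize}

\subsection{Related Work}

Elimination methods for best arm identification go back to Even-Dar, Mannor and Mansour~\cite{evendar}. Koc\'ak and Garivier~\cite{kocak} treat graph-smooth rewards and express the complexity as a max-min problem. We know of no proof of the influence factor bound other than the argument in~\cite{grub}, and of no earlier correction to it.

The closest algorithm to ours is SpectralEliminator of Valko, Munos, Kveton and Koc\'ak~\cite{valko}. From it we take the idea of playing the most uncertain active arm and restarting in each phase; see also \cite{auer,li}. Our phases end at a given precision rather than a given time. Lemma~\ref{lem:conc} is their fixed-design estimate, applied to a difference of two arms. Such estimates are known to fail for adaptive designs in linear and kernel regression \cite{lattimore,hu}, and Proposition~\ref{prop:star} is a simple graph instance of this.

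Herbster~\cite{herbster} charges prediction mistakes to clusters of small resistance diameter, and Lemma~\ref{lem:count} is in that spirit. Its ingredients are classical: Dirichlet's principle~\cite{doyle}, the Euclidean representation of resistance distance~\cite{klein}, Welford's formula~\cite{welford}, and the variance identity familiar from Jung's theorem. Our contribution is to combine them into a count of plays.

\section{Problem Setup and Notation}

There are $n\ge2$ arms. Each play of arm $i$ returns $\mu_i+\eta$, where the noise is drawn independently and satisfies $\mathbb E e^{s\eta}\le e^{\sigma^2s^2/2}$ for all real $s$. The best arm is unique. We call it arm $1$ and put $\Delta_i=\mu_1-\mu_i$.

The learner knows a graph $G$ on $[n]$ with positive edge weights $A_{ij}$ and Laplacian $L_G$. It also knows that $\|\mu\|_G\le\epsilon$, where
\[
\|x\|_G^2=x^\top L_Gx=\sum_{\{i,j\}\in E_G}A_{ij}(x_i-x_j)^2 .
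\]
A subgraph $D$ is obtained by deleting edges, so $\|x\|_D\le\|x\|_G$. Its set of connected components is $\cC_D$. A maximum over the empty set is $0$.

Fix a regularization parameter $\rho>0$, an error probability $\delta\in(0,1)$, a constant $a_0\ge1$ and a bias allowance $b\ge\sqrt\rho\,\epsilon$. The choice in~\cite{grub} is $b=\rho\epsilon$, which qualifies whenever $\rho\ge1$.

\section{The Phased GRUB Algorithm}

Suppose that the plays $\pi_1,\dots,\pi_T$ return $r_1,\dots,r_T$, and that arm $i$ occurs $t_i$ times among them. GRUB uses the regularized least-squares estimate
\[
\hat\mu=V^{-1}\sum_t r_te_{\pi_t},\qquad V=\operatorname{diag}(t_1,\dots,t_n)+\rho L_G .
\]
The matrix $V$ has one block per component of $G$. Since $\|x\|_G=0$ only for vectors constant on components, a block is positive definite exactly when its component has been played. Both $V^{-1}$ and $\hat\mu$ refer to these blocks only.

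\begin{definition}[Effective Number of Plays]
For each arm $i$, let
\begin{equation}\label{eq:tau}
\tau_i=\min_{x:\,x_i=1}x^\top Vx=\min_{x:\,x_i=1}\Big\{\sum_jt_jx_j^2+\rho\|x\|_G^2\Big\}.
\end{equation}
\end{definition}

Clearly $\tau_i\ge t_i$, and $\tau_i=0$ on an unplayed component. On a played component the unique minimizer is $V^{-1}e_i/[V^{-1}]_{ii}$. Hence $\tau_i=1/[V^{-1}]_{ii}$ is the quantity $t_{\mathrm{eff},i}$ of~\cite{grub}. GRUB gives arm $i$ the confidence width $w(\tau_i)$, where
\[
w(x)=\frac{2\sigma\sqrt{14\Lambda(x)}+b}{\sqrt x},\qquad \Lambda(x)=\log\frac{2a_0nx^2}{\delta}.
\]
Phase $k$ raises $\tau_i$, for every active arm $i$, to the level
\[
m_k=(7/6)^{k-1}\sqrt{2/a_0}.
\]
For $x\ge m_1$ we have $\Lambda(x)\ge\log8>2$, so $\Lambda(x)/x$ and $w(x)$ are decreasing in that range.

\begin{algorithm}[H]
\caption{Phased GRUB}\label{alg}
\begin{algorithmic}
\STATE $A\leftarrow[n]$, \ $k\leftarrow0$
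\WHILE{$|A|>1$}
\STATE $k\leftarrow k+1$; discard all samples, so that $V=\rho L_G$
\WHILE{$\min_{i\in A}\tau_i<m_k$}
\STATE play an arm of $A$ with least $\tau_i$, breaking ties in a fixed order, and update $V$
\ENDWHILE
\STATE $A\leftarrow\{i\in A:\ \hat\mu_i+w(\tau_i)\ge\max_{j\in A}[\hat\mu_j-w(\tau_j)]\}$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

Because $\tau_i\ge t_i$, no arm is played more than $m_k+1$ times in phase $k$. The plays of a phase are determined by its active set $A$, and this yields the following estimate.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, at the end of every phase $k$ in which arm $1$ is active, every arm $i\ne1$ active in that phase satisfies
\[
|\hat\mu_1-\hat\mu_i-\Delta_i|\le\big(2\sigma\sqrt{\Lambda(m_k)}+b\big)\sqrt{1/\tau_1+1/\tau_i}.
\]
\end{lemma}

\section{Theoretical Analysis of Phased GRUB}

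\subsection{Resistance Distance and Competitive Arms}

The next two definitions follow~\cite{grub}.

\begin{definition}[Influence Factor]
For $i,j$ in one component of $D$, the resistance distance is $r_D(i,j)=(e_i-e_j)^\top L_D^\dagger(e_i-e_j)$, where $\dagger$ denotes the pseudoinverse. The influence factor is $\I(i,D)=1/\max_jr_D(i,j)$, with $j$ ranging over the component of $i$. It is $0$ if $i$ is isolated.
\end{definition}

\begin{definition}[Competitive and Non-Competitive Arms]\label{def:sets}
Put $y_i=\rho\I(i,D)$. The non-competitive and competitive arms are, respectively,
\[
\cN_D=\{i:\ y_i\ge m_1\text{ and }\Delta_i>\sqrt8\,w(y_i)\},\qquad \cH_D=[n]\setminus\cN_D .
\]
\end{definition}

For $b=\rho\epsilon$, the threshold $\sqrt8\,w(y_i)$ is exactly that of \cite[Definition~4.3]{grub}. It is undefined for small $y_i$, and $y_i\ge m_1$ is our convention for staying clear of that range. For unit weights and the value of $a_0$ supplied by \cite[Appendix~D and Lemma~H.13]{grub}, the convention affects only isolated arms. Indeed, in that case $a_0\ge16n(n-1)^2/\rho^2$, and every other arm has $\I(i,D)\ge1/(n-1)$.

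\subsection{Sample complexity}

The key fact is that a set of small resistance diameter is played about as often as a single arm.

\begin{lemma}[Plays in a Cluster]\label{lem:count}
Consider a phase with level $m$. Let $B$ be a subset of one component of a subgraph $D$, with $r_D(i,j)\le7\rho/(4m)$ for all $i,j\in B$. Then the arms of $B$ receive at most $240(m+1)$ plays in total during the phase.
\end{lemma}

\begin{theorem}[Sample Complexity]\label{thm:main}
There is an absolute constant $c$ for which the following holds. Suppose $\|\mu\|_G\le\epsilon$. Put $\bar\Delta_i=\min\{\Delta_i,\sigma\}$, $c_1=c\sigma^2$, $c_2=a_0n\sigma$, and
\[
h_i=\frac{c_1}{\bar\Delta_i^2}\log\frac{c_2}{\delta\bar\Delta_i}+\frac{c\,b^2}{\Delta_i^2},
\qquad
\Tsuf=\min_{D\subseteq G}\ \sum_{C\in\cC_D}\Bigg[\sum_{\substack{i\in C\cap\cH_D\\ i\ne1}}h_i+2\max_{i\in C\cap\cN_D}h_i\Bigg].
\]
With probability at least $1-\delta$, Algorithm~\ref{alg} (a) stops after at most $\Tsuf$ plays and (b) returns the best arm.
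\end{theorem}

\begin{remark}
The printed bound of~\cite{grub} is this expression with $\Delta_i^{-2}[c_1\log(c_2/(\delta\Delta_i))+\rho\epsilon/2]$ in place of $h_i$, and with $c_1,c_2$ said to be free of the parameters. The calculation in \cite[Appendix~D]{grub} actually gives $c_1=1792\sigma^2$, $c_2=896\sigma^2\sqrt{2na_0}$, and $16\rho^2\epsilon^2$ instead of $\rho\epsilon/2$. For $b=\rho\epsilon$ and $\Delta_i\le\sigma$, our $h_i$ agrees with that calculation up to an absolute factor.
\end{remark}

The two lemmas and the theorem are proved in Appendices~\ref{app:conc}--\ref{app:main}.

\section{Lower Bounds and Counterexamples}\label{sec:lower}

This section explains the changes to the statement, and is not used in the proof of Theorem~\ref{thm:main}. Here edges have unit weight, $b=\rho\epsilon$, $\delta=1/10$, and $a_0$ is at most polynomial in $n$. The claims about $\Tsuf$ hold for both the printed and the corrected expression.

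The cyclic policy of~\cite{grub} does not return to an arm until the other active arms have caught up with it. This property alone contradicts the printed theorem.

\begin{proposition}[Cyclic Sampling]\label{prop:cyclic}
Let $G$ be a clique on $\{2,\dots,n\}$ together with the edge $\{1,2\}$. Take $\mu=e_1$, noiseless rewards and $\rho=\sigma=\epsilon=1$. For large $n$ we have $\Tsuf=O(\log n)$, but the original GRUB with cyclic sampling makes at least $n$ plays.
\end{proposition}

No sampling policy rescues the printed cost per arm, or the allowance $\rho\epsilon$ for small $\rho$.

\begin{proposition}[Parameters]\label{prop:param}
Let the rewards be noiseless.

(i) If $G$ has no edges then, under any policy, GRUB must play arm $i\ne1$ at least
\[
\max\big\{1,\ [56\sigma^2\log(2a_0n/\delta)+\rho^2\epsilon^2]/\Delta_i^2\big\}
\]
times before eliminating it.

(ii) Let $G$ be complete, $\sigma=1$, $\epsilon=\sqrt{n-1}$, $\rho=n^{-1/2}$, and $\mu=e_j$ for a uniformly random $j$. Then $\Tsuf=O(\log n)$, but any algorithm returns $j$ within $T$ plays with probability at most $(T+1)/n$.
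\end{proposition}

Finally, we restart because the concentration inequality \cite[Lemma~3.2]{grub} can fail when the plays depend on the samples used in the estimate.

\begin{proposition}[Reuse of Samples]\label{prop:star}
Let $G$ be a star with center $o$, let $\rho=\sigma=\epsilon=1$, and let all rewards be uniform on $\{-1,1\}$. Play every leaf once, and then replay the leaves that returned $1$. As $n\to\infty$, we have $\hat\mu_o-\mu_o\to-1/7$ in probability, while $w(\tau_o)\to0$.
\end{proposition}

\section{Discussion}

The proof relates $D$ to $G$ through the single inequality $\|x\|_D\le\|x\|_G$. This is why the algorithm competes with the best subgraph without looking for it, and why disconnected graphs need no separate treatment.

{\bf Future Work and Limitations.} Theorem~\ref{thm:main} does not cover the original cyclic algorithm, for which conclusion (a) is false. We do not settle whether that algorithm satisfies conclusion (b) for $\rho\ge1$, or whether MVM with fixed tie-breaking can do without restarts. We have not optimized the constant $c$.

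\begin{thebibliography}{99}\small
\bibitem{auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR} 3, 2002.
\bibitem{doyle} P.~Doyle and J.~L.~Snell. \emph{Random Walks and Electric Networks}. MAA, 1984.
\bibitem{evendar} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7, 2006.
\bibitem{herbster} M.~Herbster. Exploiting cluster-structure to predict the labeling of a graph. \emph{ALT}, 2008.
\bibitem{hu} H.~Hu and D.~Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
\bibitem{klein} D.~Klein and M.~Randi\'c. Resistance distance. \emph{J. Math. Chem.} 12, 1993.
\bibitem{kocak} T.~Koc\'ak and A.~Garivier. Best arm identification in spectral bandits. arXiv:2005.09841, 2020.
\bibitem{lattimore} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
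\bibitem{li} Z.~Li and J.~Scarlett. Gaussian process bandit optimization with few batches. arXiv:2110.07788, 2021.
\bibitem{grub} P.~K.~Thaker, M.~Malu, N.~Rao and G.~Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. \emph{NeurIPS}, 2022. Our numbering follows arXiv:2108.01152.
\bibitem{valko} M.~Valko, R.~Munos, B.~Kveton and T.~Koc\'ak. Spectral bandits for smooth graph functions. \emph{ICML}, 2014.
\bibitem{welford} B.~P.~Welford. Note on a method for calculating corrected sums of squares and products. \emph{Technometrics} 4, 1962.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendices~\ref{app:conc}--\ref{app:main} contain the whole proof of the main theorem. Appendix~\ref{app:lower} verifies the counterexamples.

\section{Parameter estimation}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on the history before phase $k$. The plays $\pi_t$ of the phase are then fixed, and their noises $\eta_t$ are independent. Put $v=e_1-e_i$, $y=V^{-1}v$ and $q=v^\top V^{-1}v$. Since $V(\hat\mu-\mu)=\sum_t\eta_te_{\pi_t}-\rho L_G\mu$,
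\begin{equation}\label{eq:error}
v^\top(\hat\mu-\mu)=\sum_ty_{\pi_t}\eta_t-\rho\,y^\top L_G\mu,
\qquad q=\sum_ty_{\pi_t}^2+\rho\|y\|_G^2 .
\end{equation}
By Cauchy--Schwarz, $|\rho\,y^\top L_G\mu|\le\rho\|y\|_G\,\epsilon\le b\sqrt q$. The noise term is sub-Gaussian with variance proxy $\sigma^2q$. Its absolute value therefore exceeds $2\sigma\sqrt{q\Lambda(m_k)}$ with probability at most
\[
2e^{-2\Lambda(m_k)}\le\tfrac14e^{-\Lambda(m_k)}=\frac{\delta}{16n}\Big(\frac{36}{49}\Big)^{k-1}.
\]
The sum of these probabilities over $i$ and $k$ is less than $\delta$.

It remains to bound $q$. Replacing $x$ by $|x|$ does not increase the objective in~\eqref{eq:tau}, so the unique minimizer $\tau_iV^{-1}e_i$ has nonnegative entries. Hence $q=1/\tau_1+1/\tau_i-2[V^{-1}]_{1i}\le1/\tau_1+1/\tau_i$.
\end{proof}

\section{Plays in a cluster}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
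List the plays in $B$ in order as $i_1,\dots,i_T$, with repetitions. Put $M=(\rho L_D)^{1/2}$ and $z_s=M^\dagger e_{i_s}$, and let $\bar z_s$ be the average of $z_1,\dots,z_s$. The arms lie in one component of $D$, so $e_{i_s}-e_{i_u}$ is in the range of $M$. Thus, for every $x$,
\[
x_{i_s}-x_{i_u}=\langle Mx,z_s-z_u\rangle,\qquad \|z_s-z_u\|^2=\frac{r_D(i_s,i_u)}{\rho}\le\frac7{4m}.
\]

Fix $s\ge2$. Just before the play $i_s$ we have $\tau_{i_s}<m$. By~\eqref{eq:tau} and $\|x\|_D\le\|x\|_G$, there is an $x$ with $x_{i_s}=1$ and $\sum_{u<s}x_{i_u}^2+\|Mx\|^2<m$. Averaging the first identity above over $u<s$ and applying Cauchy--Schwarz gives
\[
1=\frac1{s-1}\sum_{u<s}x_{i_u}+\langle Mx,z_s-\bar z_{s-1}\rangle
\le\sqrt m\,\Big(\frac1{s-1}+\|z_s-\bar z_{s-1}\|^2\Big)^{1/2}.
\]
Let $Q_s=\sum_{u\le s}\|z_u-\bar z_s\|^2$. The update formula for a sample variance now gives
\[
Q_s-Q_{s-1}=\frac{s-1}s\|z_s-\bar z_{s-1}\|^2\ge\frac1m\Big(1-\frac{m+1}s\Big).
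\]
These increments are nonnegative, and are at least $15/(16m)$ once $s\ge16(m+1)$. Therefore
\[
\frac{15}{16m}\big(T-16(m+1)\big)\le Q_T=\frac1{2T}\sum_{s,u\le T}\|z_s-z_u\|^2\le\frac{7T}{8m},
\]
which rearranges to $T\le240(m+1)$.
\end{proof}

\section{Sample complexity}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}, and fix any subgraph $D$.

\textbf{Step 1: which arms survive.}
At the end of phase $k$, every active arm has $\tau_i\ge m_k$. Lemma~\ref{lem:conc} then gives $\hat\mu_i-\hat\mu_1\le w(\tau_1)+w(\tau_i)$. By induction on $k$, arm $1$ is never eliminated, so (b) will follow from (a).

If arm $i\ne1$ survives phase $k$, then $\hat\mu_1-\hat\mu_i\le2w(m_k)$. Using Lemma~\ref{lem:conc} again, with $4\sqrt{14}+2\sqrt2<18$ and $2+\sqrt2<\sqrt{12}$, we get
\begin{equation}\label{eq:survive}
\Delta_i\le g(m_k),\qquad\text{where}\quad g(x)=\frac{18\sigma\sqrt{\Lambda(x)}+\sqrt{12}\,b}{\sqrt x}.
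\end{equation}
Like $w$, the function $g$ is decreasing on $[m_1,\infty)$.

\textbf{Step 2: the cost of one phase.}
Let $i\in\cN_D$ and $y_i=\rho\I(i,D)$. Since $\Lambda(x)/x$ decreases,
\[
g(3y_i/2)\le\frac{18\sigma\sqrt{\Lambda(y_i)}+\sqrt8\,b}{\sqrt{y_i}}\le\sqrt8\,w(y_i)<\Delta_i .
\]
If $i$ is active in phase $k\ge2$, then \eqref{eq:survive} forces $m_{k-1}<3y_i/2$, that is, $m_k<7y_i/4$. The last inequality also holds for $k=1$, because $m_1\le y_i$. Hence $r_D(i,j)\le\rho/y_i\le7\rho/(4m_k)$ for every $j$ in the component of $i$.

Lemma~\ref{lem:count} thus applies to the active arms of $C\cap\cN_D$, for each $C\in\cC_D$. Together they receive at most $240(m_k+1)$ plays in phase $k$. Each other active arm receives at most $m_k+1$.

\textbf{Step 3: summing over phases.}
Let $S_i$ be the sum of $m_k+1$ over the phases in which arm $i$ is active. These phases form an initial segment, and every phase has an active suboptimal arm. By Step~2, the total number of plays is at most
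\begin{equation}\label{eq:total}
\max_{i\ne1}S_i+\sum_{C\in\cC_D}\Bigg[\sum_{i\in C\cap\cH_D,\ i\ne1}S_i+240\max_{i\in C\cap\cN_D}S_i\Bigg].
\end{equation}
The first term pays for arm $1$, and it is no larger than the sum that follows it.

To bound $S_i$ for $i\ne1$, put $u=648\sigma^2/\bar\Delta_i^2$ and $\ell=\log(c_2/(\delta\bar\Delta_i))\ge\log(2a_0)$. If $i$ survives a phase with level $x$, squaring \eqref{eq:survive} gives $x\le u\Lambda(x)+24b^2/\Delta_i^2$. Also $\Lambda(x)=\Lambda(4u)+2\log\frac{x}{4u}\le\Lambda(4u)+\frac{x}{2u}$. So, with absolute implied constants,
\[
x\le2u\Lambda(4u)+48b^2/\Delta_i^2=O(u\ell+b^2/\Delta_i^2).
\]
Arm $i$ therefore has a last active phase $K$. Its level $m_K$ obeys the same $O(\cdot)$ bound, since it is $\frac76m_{K-1}$ or $m_1\le\sqrt2$. The levels up to $m_K$ sum to at most $7m_K$, and at most $1+4\log a_0$ of them are below $1$. Hence
\[
S_i\le14m_K+1+4\log a_0=O(u\ell+b^2/\Delta_i^2).
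\]
Substituting into \eqref{eq:total} and minimizing over $D$ proves (a).
\end{proof}

\section{Lower bounds and counterexamples}\label{app:lower}

In a clique on $p$ vertices, $e_i-e_j$ is an eigenvector of the Laplacian with eigenvalue $p$. All resistance distances are therefore $2/p$, and all influence factors are $p/2$.

\begin{proof}[Proof of Proposition~\ref{prop:cyclic}]
Let $D$ be $G$ without the edge $\{1,2\}$. Since $w((n-1)/2)\to0$, the whole clique is non-competitive for large $n$, and $\Tsuf=O(\log n)$.

Consider any of the first $n$ rounds, and suppose that no arm has yet been eliminated. Arm $1$ has been played at most twice, counting GRUB's initial play. Taking $x=e_1$ in \eqref{eq:tau} gives $\tau_1\le3$. Every arm is within two edges of a played arm, so Cauchy--Schwarz along that path gives $\tau_i\ge1/3$. Hence $\Lambda(\tau_i)>2$ for large $n$.

There is no noise, so \eqref{eq:error} with $v=e_i$ gives $|\hat\mu_i-\mu_i|\le\tau_i^{-1/2}$. Moreover $|\mu_i|\le\sqrt{3/\tau_i}$ for every $i$. Thus
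\[
|\hat\mu_i|\le(1+\sqrt3)\,\tau_i^{-1/2}\le w(\tau_i).
\]
All confidence intervals contain $0$, so no arm is eliminated in this round either. (The pseudocode in~\cite{grub} computes the widths one play earlier, which only enlarges them.)
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:param}]
(i) Here $\tau_i=t_i\ge1$ and $\hat\mu=\mu$. Eliminating $i$ requires $w(t_i)<\Delta_i$, and so $t_i\Delta_i^2>56\sigma^2\Lambda(1)+\rho^2\epsilon^2$.

(ii) We have $\|\mu\|_G=\epsilon$, $\rho\epsilon<1$ and $\rho\I(i,G)=\sqrt n/2$. For large $n$ all suboptimal arms are non-competitive, so $\Tsuf=O(\log n)$. Now fix the internal randomness of an algorithm and feed it only zeros, for at most $T$ plays. It can succeed within $T$ plays on $\mu=e_j$ only if this run plays or returns $j$. That happens for at most $T+1$ values of $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
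Let $R_j$ be the total reward of leaf $j$. The equations defining $\hat\mu$ read $(1+t_j)\hat\mu_j-\hat\mu_o=R_j$ and $\sum_j(\hat\mu_o-\hat\mu_j)=0$. Solving them, and minimizing \eqref{eq:tau} leaf by leaf, gives
\[
\tau_o=\sum_j\frac{t_j}{1+t_j},\qquad \tau_o\hat\mu_o=\sum_j\frac{R_j}{1+t_j}.
\]
Each sum has independent, identically distributed terms. Their means are $\frac14+\frac13=\frac7{12}$ and $-\frac14+\frac16=-\frac1{12}$, respectively. The law of large numbers gives $\hat\mu_o\to-1/7$, whereas $\mu_o=0$. Finally $\tau_o\ge(n-1)/2$, so $w(\tau_o)\to0$.
\end{proof}

\end{document}
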